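# Optimal trajectory tracking without measurement

Claude

*Autonomous unpublished manuscript*

## Summary

For control systems which satisfy Löber's linearizing assumption, the optimally controlled state becomes independent of the nonlinearity as the regularization parameter $\epsilon$ tends to zero. The optimal control signal, however, depends on the initial state. This paper asks whether one open loop signal can be asymptotically optimal for all initial states in a compact set with nonempty interior. Throughout, the coupling matrix is constant, the nonlinearity is polynomial, the desired trajectory is $C^1$, and the terminal state is free.

The question is answered completely for the activator-inhibitor systems $\dot x=a_0+a_1x+a_2y$, $\dot y=f(y)-x+u$ with $a_2\neq0$ and diagonal weights. Such signals exist if and only if $a_2>0$ and the degree $d$ of $f$ is even and at least four. The smallest worst-case excess cost then has the exact order $\epsilon^{2/9}|\log\epsilon|^{2/3}$ for $d=4$, $\epsilon^{2/5}|\log\epsilon|^{2/3}$ for $d=6$, and $\epsilon^{4/(d+4)}$ for $d\ge8$.

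In arbitrary dimension, such signals never exist for $d\le3$. For even $d\ge4$, a rank condition on the leading terms is sufficient.

## 1 Introduction

Whoever wants to steer a system usually looks at it first. This paper determines how much is lost by not looking. Section 1.1 introduces the control systems. Section 1.2 poses the question, states the main result, and illustrates it with an example.

### 1.1 Control systems with a linear constraint equation

Consider the state $z=(x,y)\in\mathbb R^{n-p}\times\mathbb R^p$ with dynamics
$$\dot x=a_0+A_1x+A_2y,\qquad \dot y=R(x,y)+u,\qquad z(0)=\xi. \tag{1.1}$$
Up to a linear change of coordinates, these are the systems with a constant coupling matrix which satisfy the *linearizing assumption* of Löber (2015). The first equation is the *constraint equation*. The nonlinearity $R$ is a polynomial of degree $d$.

For a desired trajectory $z_d\in C^1([0,T];\mathbb R^n)$ and a symmetric positive definite matrix $S$, the cost of a control signal $u\in L^2$ is
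$$J(u;\xi)=\frac12\int_0^T(z-z_d)^TS(z-z_d)\,dt+\frac{\epsilon^2}2\int_0^T|u|^2\,dt. \tag{1.2}$$
The terminal state is free. If the solution does not exist on $[0,T]$, then $J=\infty$.

By a singular perturbation expansion, Löber (2015, 2016) found that for $\epsilon\to0$ the optimal state jumps onto a *singular surface* and then obeys linear equations in which $R$ does not appear. The signal which achieves this depends on $\xi$, so the initial state must be prepared or measured.

### 1.2 Trajectory tracking without measurement

Suppose it is only known that $\xi$ lies in a compact set $\Xi\subset\mathbb R^n$ with nonempty interior. An experimenter who knows $\xi$ can approach the cost $V_\epsilon(\xi)=\inf_uJ(u;\xi)$, and no feedback law does better. The price of not measuring is the minimax *regret* (Savage, 1951),
$$\rho(\epsilon)=\inf_{u\in L^2}\ \sup_{\xi\in\Xi}\ \big(J(u;\xi)-V_\epsilon(\xi)\big). \tag{1.3}$$
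When does $\rho(\epsilon)$ tend to zero, and how fast? For a linear system it never does, because the difference of two solutions is independent of $u$. The answer must therefore come from the very nonlinearity which drops out of the optimal trajectories.

The main result concerns the activator-controlled systems
$$\dot x=a_0+a_1x+a_2y,\qquad \dot y=f(y)-x+u. \tag{1.4}$$
The symbol $\asymp$ means that the ratio of both sides stays between two positive constants for small $\epsilon$.

**Theorem 1.** *Consider Eq. (1.4) with $a_2\ne0$, a polynomial $f$ of degree $d$, and a diagonal matrix $S$. If $a_2>0$ and $d\ge4$ is even, then*
$$\rho(\epsilon)\asymp\begin{cases}\epsilon^{2/9}\,|\log\epsilon|^{2/3},&d=4,\\ \epsilon^{2/5}\,|\log\epsilon|^{2/3},&d=6,\\ \epsilon^{4/(d+4)},&d\ge8.\end{cases}$$
*In all other cases, $\liminf_{\epsilon\to0}\rho(\epsilon)>0$.*

The orders do not depend on $z_d$, $T$, $\Xi$, or the lower order terms of $f$.

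**Example (Three excitable systems).** Let $a_2>0$. The FitzHugh-Nagumo nonlinearity $f=y-y^3/3$, the quartic nonlinearity $f=y^4+ky$ of Touboul (2008), and $f=y^6$ have identical optimal trajectories for $\epsilon\to0$. The first system needs a measurement. For the other two, one precomputed signal steers every initial state in $\Xi$ along its own optimal trajectory, up to a vanishing $L^2$ error. Among all degrees, six gives the fastest decay of the regret.

Section 2 sets up the formalism. Section 3 treats scalar systems, for which even the leading constant can be computed. Theorem 1 is proven in Section 4, and Section 5 deals with arbitrary dimension. Section 6 compares the results with earlier work.

## 2 Formalism

The norm of $L^2(0,T)$ is denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line and depend only on the system and on $S,z_d,T,\Xi$. The parameter $\epsilon$ is assumed to be small.

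### 2.1 Distance from the singular surface

Regard $y\in L^2$ as the input of the constraint equation. Minimizing the first term of Eq. (1.2) is then a regular linear-quadratic tracking problem (Anderson and Moore, 1990). Let $\Pi(t)$ solve its Riccati equation, and let $S_{ij}$ be the blocks of $S$. Completing the square gives, for every solution of the constraint equation,
$$\frac12\int_0^T(z-z_d)^TS(z-z_d)\,dt=V_0(\xi)+\frac12\int_0^Te^TS_{22}\,e\,dt,\qquad e=y+K(t)x-g(t). \tag{2.1}$$
Here $K=S_{22}^{-1}(S_{21}+A_2^T\Pi)$ and $g$ are $C^1$ and independent of $\xi$. For $n=p$, one has $e=y-y_d$.

The singular surface is $e=0$. The *outer solution* $z^*=(x^*,y^*)$ solves the constraint equation with $e\equiv0$ and $x^*(0)=x(0)$. It depends only on the $x$-part of $\xi$. Gronwall's inequality yields
$$\sup|x-x^*|\le C\|e\|,\qquad y-y^*=e-K(x-x^*). \tag{2.2}$$

If $\xi$ is known, one can prescribe $e(t)=e(0)\exp(-t/\epsilon)$. The state is then bounded, and $|u|\le C+C\epsilon^{-1}\exp(-t/\epsilon)$. Hence $V_0\le V_\epsilon\le V_0+C\epsilon$ on $\Xi$. Define
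$$\mathcal E(u)=\sup_{\xi\in\Xi}\|e\|^2+\epsilon^2\|u\|^2,\qquad \mathcal E_\epsilon=\inf_u\mathcal E(u),$$
with $\mathcal E(u)=\infty$ if some solution blows up. Then
$$c\,\mathcal E_\epsilon-C\epsilon\le\rho(\epsilon)\le C\,\mathcal E_\epsilon. \tag{2.3}$$
For $S_{22}=1$, more precisely, $\rho=\frac12\mathcal E_\epsilon+O(\epsilon)$. All rates in this paper are much larger than $\epsilon$, so it suffices to estimate $\mathcal E_\epsilon$.

### 2.2 Pulsed trajectories

Fix one outer solution $z^*$ and a Lipschitz function $\psi$ with $\|\psi\|\le1$. Put $\bar y=y^*+\psi$, and let $\bar x$ solve the constraint equation with $\bar x(0)=x^*(0)$. The trajectory $\bar z=(\bar x,\bar y)$ is exactly realized by
$$u=\dot{\bar y}-R(\bar z). \tag{2.4}$$
This signal is applied to all initial states. The deviation is written as $\Delta z=(\Delta x,\Delta y)=z-\bar z$.

One has $e=\psi+K(\bar x-x^*)+\Delta y+K\Delta x$ and $|\bar x-x^*|\le C\|\psi\|$. Therefore
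$$\mathcal E(u)\le C\Big(\sup_{\xi}\|\Delta y+K\Delta x\|^2+\Lambda(\psi)+\epsilon^2\Big),\qquad \Lambda(\psi)=\int_0^T\Big(|\psi|^2+\epsilon^2|\dot\psi|^2+\epsilon^2|\psi|^{2d}\Big)dt. \tag{2.5}$$

Let $d\ge4$. Fix a Lipschitz function $\chi\ge0$ on $[0,1]$ with $\chi(0)=\chi(1)=0$ and $\int_0^1\chi^{d-1}=1$. A *pulse* of height $\lambda$ and direction $h\in\mathbb R^p$, starting at time $t'$, is
$$\psi(t)=\lambda\,\chi\big(\lambda^{d-1}(t-t')\big)\,h,\qquad t'\le t\le t'+\lambda^{1-d}.$$
Isolating the leading terms of a polynomial by large excursions is a classical device (Jurdjevic and Kupka, 1985). What matters here is its cost. Set
$$\lambda_*=\epsilon^{-1/(d-1)},\qquad \gamma=\lambda_*^{3-d}=\epsilon^2\lambda_*^{d+1}=\epsilon^{(d-3)/(d-1)}. \tag{2.6}$$
A pulse with $\lambda\ge\lambda_*$ and $|h|\le C$ lasts at most $\epsilon$. Its contribution to $\Lambda$ is at most
$$C\big(\lambda^{3-d}+\epsilon^2\lambda^{d+1}\big)\le C\big(\gamma+\epsilon^2\lambda^{d+1}\big). \tag{2.7}$$

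## 3 A scalar example

For $n=p=1$, the only task is to erase the initial state. Every $\mathrm e$-fold contraction turns out to have a fixed price.

**Theorem 2.** *Let $\dot y=f(y)+u$ and $S=1$, where $f$ is a polynomial of degree $d\ge4$ with leading coefficient $r$. Assume that $d$ is even or $r<0$. Then*
$$\rho(\epsilon)=\Big(\frac14+o(1)\Big)\Gamma\log\frac1\Gamma,\qquad \Gamma=\min_{\lambda>0}\frac{\lambda^2+\epsilon^2r^2\lambda^{2d}}{d|r|\lambda^{d-1}}\asymp\gamma .$$

*Upper bound.* Let $\lambda\asymp\lambda_*$ be the minimizer. Take for $\psi$ a trapezoid of height $\lambda$ starting at $t=0$, with its sign chosen such that $r\psi^{d-1}\le0$. Its ramps last $\lambda^{1-d}$, and its plateau lasts $\tau=\log(1/\Gamma)/(2d|r|\lambda^{d-1})$.

As long as $\Delta y$ is bounded, it obeys $\Delta\dot y=(dr\psi^{d-1}+O(\lambda^{d-2}))\Delta y$ on the trapezoid. Because $\lambda^{d-2}\tau\to0$, it stays bounded and ends with $|\Delta y|\le C\sqrt\Gamma$. By Gronwall's inequality, this order persists up to time $T$. Hence $\|\Delta y\|^2\le C(\Gamma+\tau)\le C\Gamma$. Moreover,
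$$\|\psi\|^2+\epsilon^2\|u\|^2=(1+o(1))\,\tau\,(\lambda^2+\epsilon^2r^2\lambda^{2d})+O(\Gamma)=\big(\tfrac12+o(1)\big)\Gamma\log(1/\Gamma).$$
Since $e=\psi+\Delta y$, it follows that $\mathcal E_\epsilon\le(\frac12+o(1))\Gamma\log(1/\Gamma)$.

*Lower bound.* Let $\mathcal E(u)\le\delta:=\mathcal E_\epsilon+\Gamma$, and take an interval in $\Xi$. At some time $t_b$, the solutions from both of its end points are within $C\sqrt\delta$ of $y_d$. Solutions are ordered. The mean value theorem, applied to the flow, gives an intermediate solution with
$$|y(t_b)|\le C,\qquad -\int_0^{t_b}f'(y)\,dt\ge\tfrac12\log(1/\delta)-C .$$
The mixed term in $u^2=(\dot y-f(y))^2$ is a total derivative, so $\int_0^{t_b}u^2\ge\int_0^{t_b}f(y)^2-C$.

Fix $\beta\in(0,1)$. Comparing leading terms for large $|y|$ shows that, for all $y$ and $t$,
$$(y-y_d)^2+\epsilon^2f(y)^2\ge-\beta\,\Gamma f'(y)-C_\beta\Gamma .$$
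Integration gives $\delta\ge\frac\beta2\Gamma\log(1/\delta)-C_\beta\Gamma$. By the upper bound, $\log(1/\delta)\ge(1-o(1))\log(1/\Gamma)$. Letting $\beta\to1$ and using $\rho=\frac12\mathcal E_\epsilon+O(\epsilon)$ proves the theorem. ∎

## 4 Two-dimensional dynamical systems

### 4.1 General procedure

For Eq. (1.4) with diagonal $S$, the gain $K$ is the scalar $\kappa=a_2\Pi/S_{22}$, where
$$-\dot\Pi=S_{11}+2a_1\Pi-a_2^2\Pi^2/S_{22},\qquad\Pi(T)=0 .$$
Thus $\kappa$ has the sign of $a_2$ on $[0,T)$.

Contraction alone is no longer enough. The states must stay spread out along a line of slope $-\kappa(t)$, which the nonlinearity keeps bending. Section 4.2 identifies the cases in which this line cannot be produced. Section 4.3 constructs a signal which restores it repeatedly. Section 4.4 shows that every good signal has to do the same.

The lower bounds compare two solutions $z^0,z^1$ driven by a signal with $\mathcal E(u)\le\delta\le1$. Put
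$$q=x^1-x^0,\qquad s=y^0-y^1,\qquad F=\int_0^1f'(y^1+\tau s)\,d\tau .$$
With $\Phi(t)=\exp\int_0^t(a_1-a_2\kappa)$, Eqs. (1.4), (2.1), and (2.2) give
$$\dot s=Fs+q,\qquad s=\kappa q+e^0-e^1,\qquad q=q(0)\Phi+O(\sqrt\delta). \tag{4.1}$$
In addition, $\sup|x^i|+\|y^i\|\le C$.

For even $d\ge4$, the substitution $(x,y,u)\to-(x,y,u)$ preserves $a_2$ and flips the sign of the leading coefficient $r$ of $f$. Sections 4.3 and 4.4 may therefore assume $r>0$. For $a_2>0$, they prove
$$\mathcal E_\epsilon\asymp\omega:=(\gamma|\log\epsilon|)^{2/3}+\epsilon^{4/(d+4)}. \tag{4.2}$$
The first term dominates for $d=4,6$ and the second for $d\ge8$. This gives the rates of Theorem 1.

### 4.2 Systems which need a measurement

By Eq. (4.1), $\|s-\kappa q\|\le2\sqrt\delta$. In each of the following cases, this is impossible for small $\delta$. The number $\alpha>0$ is fixed and so small that the initial states can be chosen in $\Xi$.

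1. *Let $d\le3$, or let $d$ be odd with $r<0$.* Then $f'\le C(1+y^2)$, so the positive part of $F$ has a bounded integral. For $s(0)=0$ and $q(0)=\alpha$, it follows that $|s(t)|\le Ct$. Because $\kappa(0)\neq0$, one has $|s-\kappa q|\ge c$ on a fixed initial interval.

2. *Let $d$ be odd with $r>0$.* Then $F\ge-C$. For $s(0)=\alpha$ and $q(0)=0$, one has $q=O(\sqrt\delta)$, while $s(t)=\exp(\int_0^tF)\,(\alpha+O(\sqrt\delta))\ge c$.

3. *Let $a_2<0$.* For $s(0)=0$ and $q(0)=\alpha$, one has $q\ge c$ and therefore $s\ge0$. But $\kappa q\le-c$ on $[0,T/2]$.

In conclusion, $\mathcal E_\epsilon\ge c$ in all these cases. This proves the last statement of Theorem 1.

### 4.3 Construction of the control signal

Let $a_2>0$, $r>0$, and let $d\ge4$ be even. The idea is to squeeze the set of states onto a horizontal line, let the term $-x$ in Eq. (1.4) tilt it slightly, and then amplify the tilt.

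Put
$$N=\lfloor\omega^{-1/2}\rfloor,\qquad L=\lceil\log_2N\rceil,\qquad t_k=kT/N,\qquad \lambda_j=\max(\lambda_*,2^{-j/2}N).$$
Since $\omega\ge\epsilon^{2/5}$, one has $\epsilon\le N^{-5}$. The positive and negative pulses number $j$ have height $\lambda_j$ and direction $h=\pm(\log 2/(dr))^{1/(d-1)}$. On each cell $[t_k,t_{k+1}]$, the function $\psi$ consists of

1. the negative pulses $j=1,\dots,4L$,
2. a pause with $\psi=0$, whose length $\tau_k$ is chosen below,
3. the positive pulses $j=3L,\dots,1$, which end at a time $t_k'$,
4. the value $\psi=0$ on $[t_k',t_{k+1}]$.

The pulses of one cell last at most $7L\epsilon\le CN^{-4}$. By Eq. (2.7),
$$\Lambda(\psi)\le CN\big(\gamma L+\epsilon^2N^{d+1}\big)\le C\omega. \tag{4.3}$$

**The slope.** Define $\sigma>0$ by
$$\dot\sigma=f'(\bar y)\sigma+1,\qquad\sigma(0)=1. \tag{4.4}$$
Note that $f'(\bar y)=dr\psi^{d-1}+O((1+|\psi|)^{d-2})$. Over one pulse, therefore, $\int|f'(\bar y)|\le C$ and $\int f'(\bar y)=\pm\log2+O(1/\lambda_*)$. The errors within one cell add up to $O(L/\lambda_*)=o(1)$.

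Assume inductively that $\sigma(t_k)\le2+\max\kappa$. Variation of constants gives $\sigma\le C(2^{-j}+N^{-4})\le C2^{-j}$ during negative pulse $j$. For $0\le\tau_k\le T/(2N)$, it also gives
$$cN^3\tau_k\le\sigma(t_k')\le CN^3\tau_k+C_0/N$$
with a constant $C_0\ge1$. The terms with $\tau_k$ come from the inhomogeneity of Eq. (4.4) during the pause. All other contributions have size $O(N^{-4})$ and are amplified by at most $C2^{3L}$.

By continuity, $\tau_k\le CN^{-3}$ can be chosen such that
$$\sigma(t_k')=\kappa(t_k)+C_0/N. \tag{4.5}$$
Then $\sigma\le CN^{-3}$ during the pause, and $\sigma\le C2^{-j}$ during positive pulse $j$. On $[t_k',t_{k+1}]$, the derivative $\dot\sigma$ is bounded, so $|\sigma-\kappa|\le C/N$. This closes the induction.

Two estimates follow. First,
$$\int_{t_k}^{t_{k+1}}(1+|\psi|)^{d-2}\sigma\,dt\le\frac CN+C\sum_j\frac{2^{-j}}{\lambda_j}\le\frac CN. \tag{4.6}$$
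Second, the ratio $\sigma(t_k)/\sigma(t_k')$ is bounded. For $k=0$, this holds because $\kappa(0)>0$. For $k\ge1$, it follows from Eq. (4.5) and $\sigma(t_k)\le\kappa(t_k)+C/N$. Dividing Eq. (4.4) by $\sigma$ and integrating yields
$$\exp\Big(-\int_{t_k}^{t_k'}\frac{dt}\sigma\Big)=\frac{\sigma(t_k)}{\sigma(t_k')}\exp\int_{t_k}^{t_k'}f'(\bar y)\,dt\le C2^{-L}\le\frac CN. \tag{4.7}$$

**The deviations.** Apply the signal (2.4) to any $\xi\in\Xi$, and put $v=\Delta x+\Delta y/\sigma$. Equations (1.4) and (4.4) give the exact relation
$$\dot v=-\frac v\sigma+\Delta\dot x+\frac{f(\bar y+\Delta y)-f(\bar y)-f'(\bar y)\Delta y}{\sigma}. \tag{4.8}$$

Let $V=1+\max_\xi|v(0)|$, and consider the maximal time interval on which $|v|\le V$. There $\Delta\dot x=a_1\Delta x+a_2\sigma(v-\Delta x)$ with bounded $\sigma$. Hence $|\Delta x|+|\Delta\dot x|\le C$ and $|\Delta y|\le C\sigma$. The last term of Eq. (4.8) is then at most $C(1+|\psi|)^{d-2}\sigma$ in modulus.

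By Eq. (4.6), $|v|\le|v(t_k)|+C/N$ throughout cell $k$. By Eq. (4.7), $|v|\le C/N$ on $[t_k',t_{k+1}]$. Thus $|v|$ never reaches $V$, and the solution exists on $[0,T]$.

Finally,
$$\Delta y+\kappa\Delta x=\sigma v+(\kappa-\sigma)\Delta x .$$
This is $O(1/N)$ on the intervals $[t_k',t_{k+1}]$. It is bounded on the remaining times, which have total length $O(N^{-2})$. Equations (2.5) and (4.3) give $\mathcal E(u)\le C\omega$.

### 4.4 No signal does better

Under the same assumptions on the system, let $u$ be any signal with $\mathcal E(u)\le\delta$. It is shown that $\delta\ge c\omega$ whenever $\delta$ is below a fixed constant.

**Notation.** Take $d+1$ initial states $(x_0+i\alpha,y_0)\in\Xi$, $i=0,\dots,d$. For the neighbors $z^{i-1},z^i$, define $q_i,s_i,F_i$ as in Section 4.1. By Eq. (4.1), $q_i=\alpha\Phi+O(\sqrt\delta)$, and $s_i>0$ for $t>0$. Put
$$\eta=\sum_i|e^i|,\qquad Y=1+\max_i|y^i|,\qquad D=\sum_is_i=y^0-y^d .$$
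These satisfy $Y+D\le C(1+\eta)$ and $\eta\le CY$.

The bending is measured by $\theta_i=\log(s_i/s_{i+1})$, $1\le i<d$. It obeys
$$\dot\theta_i=G_i\,(s_i+s_{i+1})+\phi_i,\qquad \phi_i=\frac{q_i}{s_i}-\frac{q_{i+1}}{s_{i+1}}=\frac{q_i-q_{i+1}\exp\theta_i}{s_i}. \tag{4.9}$$
Here $G_i$ is the second divided difference of $f$ at $y^{i-1},y^i,y^{i+1}$. By the Hermite-Genocchi formula, it is the integral of $f''$ over the simplex of convex combinations of these three points.

One has $f''(y)\ge c|y|^{d-2}-C$. The $L^{d-2}$ norm of a linear function on the simplex is a norm of its vertex values. Consequently,
$$G_i\ge cY_i^{d-2}-C,\qquad Y_i=1+\max(|y^{i-1}|,|y^i|,|y^{i+1}|). \tag{4.10}$$
Large excursions thus bend the set of states in one direction only.

Call a time in $[T/4,T/2]$ *good* if $\eta\le\eta_0$. For a small constant $\eta_0$, Eq. (4.1) shows that at good times
$$c\le s_i\le C,\qquad|\theta_i|+|\phi_i|\le C(\eta+\sqrt\delta). \tag{4.11}$$

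Let $\ell=\mu\sqrt\delta$, where the constant $\mu\ge1$ is fixed in Step 2. Until then, $c$ and $C$ are independent of $\mu$, and $\delta$ is small depending on $\mu$. By the pigeonhole principle, some interval $I\subset[T/4,T/2]$ of length $\ell$ satisfies
$$W:=\int_I(\eta^2+\epsilon^2u^2)\,dt\le C\delta\ell. \tag{4.12}$$
Hence $\int_I\eta\le C\sqrt\delta\,\ell$ and $\int_ID\le C\ell$. The times in $I$ which are not good have measure at most $C\delta\ell$. Choose $t_a$ in the first third and $t_b$ in the last third of $I$, such that $\eta\le C\sqrt\delta$ at both times.

**Step 1: The bending is small.** By Eq. (4.9), $\phi_i\ge0$ whenever $\theta_i\le-C\sqrt\delta$. At such times, $\dot\theta_i\ge-CD$. Because $|\theta_i(t_a)|\le C\sqrt\delta$, it follows that $\theta_i\ge-C\ell$ on $[t_a,t_b]$.

Let $t_c$ be the last time in $[t_a,t_b]$ with $\min_is_i\le\sqrt\delta$. If there is no such time, put $t_c=t_a$. On $[t_c,t_b]$, one has $|\phi_i|\le C/\sqrt\delta$. Treating good and other times separately gives
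$$\int_{t_c}^{t_b}|\phi_i|\,dt\le C\sqrt\delta\,\ell. \tag{4.13}$$
For $t\in[t_c,t_b]$, integrating Eq. (4.9) and using Eq. (4.10) yields
$$\theta_i(t)+c\int_t^{t_b}Y_i^{d-2}(s_i+s_{i+1})\le\theta_i(t_b)+C\ell\le C\ell .$$
Together with the lower bound on $\theta_i$, this proves
$$s_i=\frac Dd\big(1+O(\ell)\big)\ \text{ on }[t_c,t_b],\qquad\int_{t_c}^{t_b}Y^{d-2}D\,dt\le C\ell. \tag{4.14}$$

**Step 2: The states are squeezed at least once.** Suppose that $t_c=t_a$, and consider
$$\Theta=\sum_{i=1}^d(-1)^{i-1}\binom{d-1}{i-1}\log s_i .$$
The coefficients sum to zero, so $\Theta$ is a linear combination of the $\theta_i$. In particular, $|\Theta|\le C\sqrt\delta$ at $t_a$ and $t_b$.

The derivative of $\log s_i$ is $F_i+q_i/s_i$. By Eq. (4.14), the points $y^i$ differ from the equidistant points $y^0-iD/d$ by $O(\ell D)$. Replacing them by the latter changes $F_i$ by $O(\ell Y^{d-2}D)$. For equidistant points, the alternating sum of the $F_i$ equals
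$$\frac dD\sum_{i=0}^d(-1)^i\binom di f\Big(y^0-\frac{iD}d\Big)=r\,d!\,\Big(\frac Dd\Big)^{d-1}.$$
Therefore
$$\dot\Theta\ge cD^{d-1}-C\ell Y^{d-2}D-C\sum_i|\phi_i| .$$
At good times $D\ge c$, and these times fill at least a length $\ell/4$ of $[t_a,t_b]$. Integrating and using Eqs. (4.13) and (4.14) gives
$$c\ell-C\ell^2-C\sqrt\delta\,\ell\le C\sqrt\delta=C\ell/\mu .$$
This is false for large $\mu$ and small $\delta$. Fix such a $\mu$. Then $t_c>t_a$, and there is an index $m$ with $s_m(t_c)=\sqrt\delta$.

**Step 3: The cost of squeezing.** Square the equation $\dot y^i-f(y^i)=u-x^i$ and integrate over $[t_a,t_b]$. The mixed term is a total derivative, and $y^i$ is bounded at both ends. Hence
$$\int_{t_a}^{t_b}\Big(Y^{2d}+\sum_i(\dot y^i)^2\Big)dt\le C\big(1+W/\epsilon^2\big). \tag{4.15}$$

The gap $s_m$ falls from at least $c$ to $\sqrt\delta$, while $\frac d{dt}\log s_m\ge-CY^{d-1}$. Thus $\int_{t_a}^{t_b}Y^{d-1}\ge c|\log\delta|$.

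Distinguishing $\eta\le\lambda_*$ from $\eta>\lambda_*$ shows that $\gamma\eta^{d-1}\le\eta^2+\epsilon^2\eta^{2d}$. It follows that
$$\gamma Y^{d-1}\le C\big(\gamma+\eta^2+\epsilon^2Y^{2d}\big).$$
Integration gives $\gamma|\log\delta|\le C(\gamma+W)$. By Eq. (4.12), $\delta^{3/2}\ge c\gamma|\log\delta|$ for small $\delta$. Either $\delta>\sqrt\gamma$ or $|\log\delta|\ge c|\log\epsilon|$. In both cases,
$$\delta\ge c\,(\gamma|\log\epsilon|)^{2/3}. \tag{4.16}$$

**Step 4: The cost of stretching without bending.** Between $t_c$ and $t_b$, the gap $s_m$ grows back to at least $c$. Let $Y_{\max}$ be the maximum of $Y$ on $[t_a,t_b]$. By Eq. (4.14),
$$c\le\int_{t_c}^{t_b}(F_ms_m+q_m)\,dt\le C\int_{t_c}^{t_b}\big(Y^{d-1}D+1\big)dt\le C\ell\,Y_{\max}.$$
On the other hand, integrating $\frac d{dt}|y^i|^{d+1}$ and using Eq. (4.15) gives $Y_{\max}^{d+1}\le C(1+W/\epsilon^2)$. Hence $W\ge c\epsilon^2\ell^{-d-1}$. With Eq. (4.12), this becomes
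$$\delta\ge c\,\epsilon^{4/(d+4)}. \tag{4.17}$$

Equations (4.16) and (4.17) give $\mathcal E_\epsilon\ge c\omega$. This establishes Eq. (4.2) and completes the proof of Theorem 1. ∎

## 5 General dynamical system

This section returns to Eq. (1.1). With several control signals, pulses can tilt the set of states directly, and no strong squeezing is needed.

### 5.1 A rank condition

Let $R_d$ be the homogeneous part of $R$ of degree $d$. For $h\in\mathbb R^p$, define the $n\times n$ matrix
$$M(h)=\begin{pmatrix}0&0\\ \partial_xR_d(0,h)&\partial_yR_d(0,h)\end{pmatrix}.$$
It belongs to the Lie algebra $\mathfrak g$ of matrices whose first $n-p$ rows vanish. The *rank condition* demands that the matrices $M(h)$ generate $\mathfrak g$.

**Theorem 3.** *Consider Eq. (1.1) with a polynomial $R$ of degree $d$.*

*(a) If $d\le3$, then $\liminf_{\epsilon\to0}\rho(\epsilon)>0$.*

*(b) If $d\ge4$ is even and the rank condition holds, then $\rho(\epsilon)\le C\omega_0$, where $\omega_0=\gamma^{2/3}+\epsilon^{4/(d+4)}$. The same signals have regret $O(\omega_0)$ if $R$ is replaced by $R+w(t,z)$. This holds uniformly over all locally Lipschitz $w$ with $|w|\le C_w(1+|z|)^{d-2}$, for any fixed $C_w$.*

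*(c) Let $p\ge2$, $n\le2p$, and let $d\ge4$ be even. Then the rank condition holds for all $R_d$ outside a proper algebraic subset.*

### 5.2 Derivation

**Part (a).** Let $\mathcal E(u)\le\delta\le1$. Take two initial states which differ only in $y$. They have the same outer solution, so Eq. (2.2) gives $\|z^1-z^0\|\le C\sqrt\delta$ and $\|z^i\|\le C$. However,
$$|\dot z^1-\dot z^0|\le C\big(1+|z^0|^2+|z^1|^2\big)|z^1-z^0| .$$
By Gronwall's inequality, $|z^1-z^0|\ge c$ at all times. Hence $\delta\ge c$.

**Part (b).** Let $\mathcal G$ be the connected matrix group with Lie algebra $\mathfrak g$. It contains the maps
$$E(t):(\Delta x,\Delta y)\mapsto\big(\Delta x,\ \tfrac12\Delta y-\tfrac12K(t)\Delta x\big),$$
which halve $v=\Delta y+K(t)\Delta x$.

A connected Lie group is generated by the one-parameter subgroups of any generating set of its Lie algebra (Jurdjevic and Sussmann, 1972). Since $M$ is homogeneous of odd degree, every element of $\mathcal G$ is a finite product of matrices $\exp M(h)$.

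Let $\mathcal G_m$ be the compact set of products of $m$ such factors with $|h|\le m$. By Baire's theorem, one of these sets has an interior point. Translating it shows that their interiors cover $\mathcal G$. Thus all $E(t)$ lie in a single $\mathcal G_m$.

Put $N=\lfloor\omega_0^{-1/2}\rfloor$, $\lambda=\max(\lambda_*,N)$, and $t_k=kT/N$. At each $t_k<T$, apply a *block* of $m$ pulses of height $\lambda$ whose directions are those in the factorization of $E(t_k)$. At $t_0$, repeat the block $\lceil\log_2N\rceil$ times. The blocks have total duration $O(N^{-2})$, and Eq. (2.7) gives
$$\Lambda(\psi)\le CN(\gamma+\epsilon^2N^{d+1})\le C\omega_0 .$$

During a pulse, a bounded deviation satisfies
$$\Delta\dot z=\lambda^{d-1}\chi^{d-1}M(h)\Delta z+O(\lambda^{d-2}),$$
where the error includes $w$. By Gronwall's inequality, the pulse acts as $\exp M(h)$ up to an error $O(1/\lambda)$, uniformly on bounded sets. A block therefore replaces $|v|$ by at most $\frac12|v|+C/N$. Between two blocks, $v$ changes by at most $C/N$.

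It remains to justify boundedness. Let $V=1+\max_\xi|v(0)|$. Because $\Delta\dot x=(A_1-A_2K)\Delta x+A_2v$, there is a constant $X$ such that $|\Delta x|\le X-1$ as long as $\int_0^t|v|\le VT+1$.

Suppose that, up to some time, $|\Delta x|\le X$, and $|v|\le V$ outside the blocks. Then $\Delta z$ is also bounded inside the blocks, so $\int_0^t|v|\le VT+CN^{-2}$. Moreover, the recursion for $|v|$ gives $|v|<V$ at the ends of the initial blocks, and $|v|\le C/N$ outside the blocks thereafter. For small $\epsilon$, both bounds persist up to time $T$.

Thus $\|v\|^2\le CN^{-2}$, and Eq. (2.5) gives $\mathcal E(u)\le C\omega_0$. Equation (2.1) does not involve $w$, so $J-V_\epsilon\le J-V_0\le C\omega_0$ holds for the perturbed systems as well.

**Part (c).** Failure of the rank condition is expressed by the vanishing of determinants which are polynomial in the coefficients of $R_d$. One example therefore suffices. Take
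$$R_{d,i}=y_i\sum_{j=1}^py_j^{d-1}+\delta_{i1}\sum_{k=1}^{n-p}x_ky_k^{d-1}.$$
Write elements of $\mathfrak g$ as pairs $(B,Z)$ of lower blocks, and let $E_{ij}$ denote matrix units. The span of the $M(h)$ contains the coefficient of every monomial in $h$.

The monomials $h_ih_j^{d-2}$ with $i\ne j$ give $(0,E_{ij})$. These generate all $(0,Z)$ with $Z$ traceless. The monomial $h_k^{d-1}$ gives $(E_{1k},\,1+(d-1)E_{kk})$, where the first entry is absent for $k>n-p$. Its brackets with the traceless elements provide $(ZE_{1k},0)$, and these span all $(B,0)$ because $p\ge2$. Finally, $1+(d-1)E_{kk}$ has nonzero trace, so all of $\mathfrak g$ is generated. ∎

## 6 Conclusions

### 6.1 Vibrational control and ensemble control

Open loop signals have long been known to take over some tasks of feedback. Vibrational control stabilizes equilibria by fast oscillations (Meerkov, 1980; Bellman et al., 1986). For phase models of neurons, Moehlis et al. (2025) trade the Lyapunov exponent against the energy of a common input. Theorem 2 solves a trade-off of this kind in which the excursions of the state are charged as well.

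The closest earlier work concerns ensembles of initial states. Agrachev and Sarychev (2020) approximate prescribed motions of an ensemble, uniformly in time, for driftless systems whose control vector fields have enough Lie brackets. In Eq. (1.1), the control vector fields are constant and merely translate the ensemble. Beauchard and Pozzoli (2026) include a drift and reach diffeomorphisms approximately in small time, by conjugating the drift with large kicks. The pulses of Section 2.2 use the same mechanism, which goes back to Jurdjevic and Kupka (1985). These are controllability results and attach no cost to the excursions. Scagliotti (2024) proves existence, approximation results, and a maximum principle for worst-case ensemble problems with globally Lipschitz dynamics.

The comparison (1.3) with the informed optimum in the limit $\epsilon\to0$ does not seem to have been studied. The quadratic tracking cost is what produces the threshold at degree four. The exact orders in Theorem 1 rest on the argument of Section 4.4, which applies to every square integrable signal.

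### 6.2 Outlook

For Eq. (1.4), the nonlinearity has no influence on the limiting optimal trajectories. Together with the sign of $a_2$, however, its degree decides whether they can be followed without measurement. The signals which do so drive the state to large values for short times, so the model has to remain valid there.

Several questions remain open. The bound in Theorem 3(b) is not claimed to be sharp, and the rank condition is not necessary, since Eq. (1.4) violates it. Odd degrees $d\ge5$ are not classified in higher dimension. State-dependent coupling matrices, which can deform the set of states directly, are not covered.
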